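# How Much Is a Synthetic Sample Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on generated data is judged on real data. Odunlami, Riedlinger and Gottschalk (2026) considered a shared label distribution and a density ratio in $L^s$, with conjugate exponent $t$. For model classes with a finite Dudley integral, they bounded the estimation part of the real excess error by $n^{-1/(4t)}$. Under the same assumptions we obtain $n^{-1/\max\{4,t\}}$ and prove that this exponent is optimal. More generally, we determine the worst-case rate for every entropy profile, including its dependence on the size of the shift. Entropy of order $a^{-p}$ gives $(K/n)^{1/\max\{t,2+p\}}$, where $\log K$ is the Rényi divergence of order $s$, with an unavoidable logarithm at $t=2+p$. One classifier, which sees only synthetic data, attains these rates for all real distributions and all $s$ at once. Empirical risk minimization can be polynomially slower. For each convex symmetric class, we also determine the minimax rate from its fat-shattering dimension, up to logarithms.

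## 1 Introduction

Generated samples are cheap, but they may rarely fall where real data are concentrated. Anyone planning a synthetic training set therefore needs to know how many samples compensate for a given mismatch.

Odunlami et al. (2026), cited below as ORG, study binary classification with a real covariate distribution $P_X$, a synthetic one $Q_X$, and a common conditional label distribution. Their main positive result, Theorem 3, assumes $\mathrm dP_X/\mathrm dQ_X\in L^s(Q_X)$ and $1/s+1/t=1$. It bounds the real excess error of the cross-entropy minimizer by a multiple of
$$(\varepsilon_{\mathcal F}+r_n)^{1/(2t)},$$
where $\varepsilon_{\mathcal F}$ is the approximation error and $r_n\asymp n^{-1/2}$. Keeping their assumptions and their model class, and changing only the training criterion, we prove the bound
$$\varepsilon_{\mathcal F}^{1/\max\{2,t\}}+r_n^{2/\max\{4,t\}}.$$
The exponent of $r_n$ is multiplied by $\min\{t,4\}$ and that of $\varepsilon_{\mathcal F}$ by $\min\{t,2\}$. Neither can be improved further.

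The reason for the gain is as follows. A heavy-tailed density ratio magnifies large errors on small sets, and an average loss cannot tell these from small errors on large sets. Large errors, however, can be excluded using only a coarse cover of the model class. We construct an estimator whose errors of each size are controlled by the entropy at that size alone.

We prove four main results.

1. One estimator satisfies an oracle inequality at all error sizes simultaneously (Theorem 1).
2. It yields transfer rates for every entropy profile and every $s$, and these have matching lower bounds (Theorems 2 and 4, Corollary 3).
3. The minimax rate of each convex symmetric class is determined by its fat-shattering dimension, up to $(\log n)^{3/2}$ (Theorem 5).
4. Empirical risk minimization can miss the optimal exponent for every $s<2$, even on a convex, well-specified class (Proposition 6).

Section 2 places these results in the literature. Section 3 states them and extends the upper bound to mixed and singular distributions. Section 4 works out examples, and Appendix A contains the proofs.

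## 2 Related Work

Without a shift, entropy of order $a^{-p}$ leads to the classical rate $n^{-1/(2+p)}$ (Yang & Barron, 1999). Under covariate shift, Cortes et al. (2010) analyze importance weighting through Rényi divergences. Ma et al. (2023) obtain optimal squared-error rates for kernel classes, using the density ratio as an input when it has only a second moment. They also show that constrained least squares can depend suboptimally on the bound of a bounded ratio. Ge et al. (2023) prove optimality of maximum likelihood in well-specified parametric models. Xu et al. (2025) show that unweighted estimators lose only logarithms under a sub-exponential ratio.

For Hölder classes, optimal rates are known under geometric conditions on the two distributions (Kpotufe & Martinet, 2021; Pathak et al., 2022; Schmidt-Hieber & Zamolodtchikov, 2024; Zamolodtchikov, 2026). The last of these also finds a smoothness-limited and a shift-limited regime. These arguments rely on localization in space, which a general model class does not permit.

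The closest method is the disagreement-based regression of Amortila et al. (2024). It compares two functions only where they differ by more than a threshold, and we use their comparison statistic. Their Theorem 2.1 treats a finite class at one threshold. Applied to a net and combined with Hölder's inequality, it gives the rate $(K/n)^{1/(\max\{2,t\}+p)}$ for entropy $a^{-p}$, provided the threshold is tuned to the shift. This agrees with our rate for $t\le2$ and is polynomially slower for all $t>2$. Related results are the $L^p$ aggregation bounds of Goldenshluger (2009) and the bounds of Chen et al. (2025) on likelihood-ratio tails through coarse covers.

Our new step merges the estimators for all thresholds, without knowing their accuracies and with only a constant loss. It draws on the pairwise comparisons of Lepski (1990), on chaining with truncation (Ossiander, 1987), and on the telescoping decompositions of real interpolation theory (Bergh & Löfström, 1976). The penalized min-max selection at each threshold follows the pattern of Baraud et al. (2017). The minimax lower bounds use the method of Assouad (1983).

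## 3 Theoretical Results

### 3.1 Notation and Assumptions

**Data and distributions.** We use the setting of ORG. The space $\mathcal X\subset\mathbb R^d$ is compact. The distributions $P$ and $Q$ on $\mathcal X\times\{0,1\}$ have marginals $P_X,Q_X$ and share $\eta(x)=\Pr(Y=1\mid X=x)$. The learner receives $n$ independent samples $(X_i,Y_i)$ from $Q$. We fix $\delta\in(0,1)$ and put $\ell_\delta=\log(9/\delta)$. Unless stated otherwise, $C$ and the constants in $\lesssim$ are universal.

**Model.** A model class is a family $\mathcal F=\{f_\theta:\theta\in\Theta\}$ of measurable functions bounded by $B$. The parameter set $\Theta$ is a compact subset of a Euclidean space, and $\theta\mapsto f_\theta(x)$ is continuous. Any compact metric parameter space is covered, since it is a continuous image of the Cantor set. With the sigmoid $\sigma$, put $\eta_\theta=\sigma\circ f_\theta$ and $\mathcal G=\{\eta_\theta:\theta\in\Theta\}$. The approximation errors are
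$$\varepsilon_{\mathcal F}=\min_\theta\mathbb E_{Q_X}\mathrm{KL}(\mathrm{Bern}_{\eta(X)}\|\mathrm{Bern}_{\eta_\theta(X)}),\qquad \varepsilon_\infty=\inf_\theta\|\eta_\theta-\eta\|_\infty .$$
The minimum is attained at some $\theta^*$.

**Classifiers and risk.** For a Bayes classifier $y^*$, the excess error of $h$ is
$$\mathcal E_P(h)=\mathrm{err}_P(h)-\mathrm{err}_P(y^*)=\int|2\eta-1|\,\mathbf 1\{h\ne y^*\}\,\mathrm dP_X .$$
For an estimate $g$ of $\eta$, we write $\mathcal E_P(g)$ for the excess error of $h=\mathbf 1\{g>1/2\}$. This classifier satisfies
$$|2\eta-1|\,\mathbf 1\{h\neq y^*\}\le\min\{1,2|g-\eta|\}.\tag{1}$$

**Divergences.** For $s\in(1,\infty]$, let $t$ be the conjugate exponent and $\tau=\max\{2,t\}$. For a measure $P'\ll Q_X$, set
$$K_s(P')=\|\mathrm dP'/\mathrm dQ_X\|_{L^s(Q_X)}^{\,t}.$$
Then $\log K_s(P_X)$ is the Rényi divergence of order $s$.

**Complexity.** An *entropy sequence* for $\mathcal F$ is a sequence $1\ge e_1\ge e_2\ge\dots\to0$ such that $2^{j-1}$ closed sup-norm balls of radius $e_j$, with measurable centers, cover $\mathcal G$. With $0^0=1$, define
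$$\psi_\tau(N)=\inf_{m\ge0}\Big\{e_{m+1}+\Big(\frac1N\sum_{j\le m}e_j^{\tau-2}\Big)^{1/\tau}\Big\}.$$
Let $\mathcal L$ be the class of cross-entropy losses and $\mathcal N(a)$ its sup-norm covering number. ORG assume that $\mathcal J=\int_0^B\sqrt{\log\mathcal N(a)}\,\mathrm da$ is finite. With $\gamma=\sigma(-B)$, they set
$$r_n(\delta)=\frac{\mathcal J+\log(1/\gamma)\big(1+\sqrt{\log(2/\delta)}\big)}{\sqrt n}.$$
We assume $\mathcal J<\infty$ only where $r_n$ appears.

**Errors above a threshold.** For $a\ge0$, let
$$D_a(v)=\|(|v|-a)_+\|_{L^2(Q_X)},$$
and let $\hat D_a(v)$ be the same quantity for the empirical measure. Both are nonincreasing in $a$. Both satisfy the triangle inequality
$$D_{a+b}(u+v)\le D_a(u)+D_b(v).\tag{2}$$

### 3.2 Classical Setting

We begin with a statement about the synthetic distribution alone. A *dictionary* is a countable family $\mathcal D$ of measurable functions $g:\mathcal X\to[0,1]$, with weights $\Delta(g)$ satisfying $\sum_g e^{-\Delta(g)}\le1$. Put $w(g)=\sqrt{(\Delta(g)+\ell_\delta)/n}$.

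**Theorem 1** (Oracle inequality at all scales). *For every dictionary there is an estimator $\tilde\eta$, depending only on the sample, the dictionary and $\delta$, with the following property. For every $Q$, with probability at least $1-\delta$,*
$$D_{126a}(\tilde\eta-\eta)\lesssim R(a):=\inf_{g\in\mathcal D}\{D_a(g-\eta)+w(g)\}\qquad\text{for all }a\ge0 .$$
*(Proof in Appendix A.1)*

At $a=0$ this is the usual model selection inequality in $L^2$. For larger $a$ the oracle may use a coarser and cheaper function, and $\tilde\eta$ competes with all these oracles together.

### 3.3 Case 1: Absolutely continuous real data

Write $\Psi_\tau(N)=\psi_\tau(N)+(\ell_\delta/N)^{1/\tau}$.

**Theorem 2** (Transfer for every entropy profile). *Let $\mathcal F$ have entropy sequence $(e_j)$. There are estimators $\tilde\eta$ and $\tilde\theta\in\Theta$, computed from the synthetic sample, such that the following holds with probability at least $1-\delta$. Simultaneously for all $s\in(1,\infty]$ and all $P_X\ll Q_X$ with $K=K_s(P_X)<\infty$,*

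*(i)* $\ \mathcal E_P(\tilde\eta)\lesssim\min\{\varepsilon_\infty,(K\varepsilon_{\mathcal F})^{1/\tau}\}+\Psi_\tau(n/K)$,

*(ii)* $\ \mathcal E_P(\eta_{\tilde\theta})\lesssim(K\varepsilon_{\mathcal F})^{1/\tau}+\Psi_\tau(n/K)$.

*For any nonzero measure $P'\ll Q_X$ of mass at most one, the same expressions with $K=K_s(P')$ bound $\int|\tilde\eta-\eta|\,\mathrm dP'$ and $\int|\eta_{\tilde\theta}-\eta|\,\mathrm dP'$, respectively. (Proof in Appendix A.2)*

The estimator in (ii) stays inside the model class. The one in (i) may leave it, and in return the shift does not amplify a uniform approximation error. Amortila et al. (2024) established this last property for finite classes and bounded ratios.

**Corollary 3** (Sharp form of ORG's Theorem 3). *If $\mathcal J<\infty$, the entropy sequence can be chosen so that both estimators satisfy*
$$\mathcal E_P\lesssim(K\varepsilon_{\mathcal F})^{1/\max\{2,t\}}+\big(K\,r_n(\delta)^2\big)^{1/\max\{4,t\}}$$
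*on the event of Theorem 2. (Proof in Appendix A.3)*

We turn to optimality. Let $\mathfrak M_n(\mathcal F,s,K)$ be the infimum of all $\epsilon$ for which some learner achieves $\mathcal E_P\le\epsilon$ with probability at least $7/8$, for every $\eta\in\mathcal G$ and every pair with $K_s(P_X)\le K$. All our lower bounds on $\mathfrak M_n$ also hold for learners that know $P_X$ and $Q_X$. We assume $K\ge2^t$, which means that density ratios of $L^s$ norm $2$ are admitted.

**Theorem 4** (Matching lower bounds). *Let $\mathcal X=[0,1]$, $s\in(1,\infty]$, $K\ge2^t$ and $N=n/K\ge1$.*

*(i) For every nonincreasing null sequence with $0<e_1\le1/4$, some finite model class with this entropy sequence has $\mathfrak M_n\gtrsim\psi_\tau(N)$.*

*(ii) Some model class with $B\le\log3$ and $\mathcal J\lesssim1$ has $\mathfrak M_n\gtrsim N^{-1/\max\{4,t\}}$.*

*(iii) Let $\mathcal F=\{0\}$ and $0<\varepsilon\le1/K$. For every learner there are $P,Q$ with $K_s(P_X)\le K$ and $\varepsilon_{\mathcal F}\le\varepsilon$ such that $\mathcal E_P\gtrsim(K\varepsilon)^{1/\tau}$ with probability at least $1/7$.*

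*(Proof in Appendix A.4)*

Note that $\psi_\tau(N)\ge e_1N^{-1/\tau}$. With the normalization $e_1=1/4$, the worst minimax error among classes with a given entropy sequence is therefore $\psi_\tau(n/K)$, up to universal constants. In particular, knowing the density ratio does not improve the worst-case rate.

The next result concerns each class individually and needs no sup-norm entropy. Points $x_1,\dots,x_m$ are *$a$-shattered* if there are levels $b_j$ such that, for every $\omega\in\{\pm1\}^m$, some $f\in\mathcal F$ has $\omega_j(f(x_j)-b_j)\ge a$ for all $j$. Let $\mathrm{fat}(a)$ be the supremum of such $m$, and put
$$\varphi_t(N)=\sup_{0<a\le1}\ a\,\min\Big\{1,\frac{(\mathrm{fat}(a)-1)_+}{Na^2}\Big\}^{1/t}.$$

**Theorem 5** (The rate of an individual class). *Let $K\ge2^t$ and $N=n/K\ge1$. Every model class satisfies*
$$\mathfrak M_n(\mathcal F,s,K)\lesssim(\log n)^{3/2}\big(\varphi_t(N)+N^{-1/\tau}\big),$$
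*and a learner independent of $s$ and $K$ attains this bound. If $\mathcal F$ is convex and $\mathcal F=-\mathcal F$, then also $\mathfrak M_n(\mathcal F,s,K)\gtrsim\varphi_t(N)$. (Proof in Appendix A.5)*

If $\mathrm{fat}(a_0)\ge2$ for some $a_0\le1$, then $\varphi_t(N)\ge a_0N^{-1/\tau}$. The two bounds then match up to the logarithm and a constant depending on the class.

It remains to see whether the change of training criterion was necessary.

**Proposition 6** (Limits of empirical risk minimization). *Let $\hat\theta_n$ minimize the empirical cross-entropy.*

*(i) With probability at least $1-\delta$, $\ \mathcal E_P(\eta_{\hat\theta_n})\lesssim\big(K_s(P_X)(\varepsilon_{\mathcal F}+r_n(\delta))\big)^{1/\tau}$.*

*(ii) For each $p\in(0,2)$ there are $c_p>0$ and a convex class with $\log\mathcal N(a)=O(a^{-p})$ such that the following holds. For all $s$, $K\ge2^t$ and large $n$, there are $P,Q$ with $\eta\in\mathcal G$ and $K_s(P_X)\le K$ for which, with probability tending to one, every minimizer satisfies*
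$$\mathcal E_P(\eta_{\hat\theta_n})\ge c_p\min\{1,Kn^{-2/(2+p)}\}^{1/t}.$$

*(Proof in Appendix A.6)*

Part (i) already improves ORG's exponent for their own estimator, from $1/(4t)$ to $1/(2\tau)$. This is the best exponent for that estimator under their assumptions: let $p\uparrow2$ in (ii) when $t\ge2$, and use Theorem 4(ii) when $t<2$. For every $t>2$ it is smaller than the exponent in Corollary 3.

### 3.4 Case 2: Partially covered real data

**Corollary 7** (Mixed case). *On the event of Theorem 2, for every $P_X$, every $s$, and every nonzero measure $P'\le P_X$ with $K=K_s(P')<\infty$,*
$$\mathcal E_P(\tilde\eta)\le1-P'(\mathcal X)+C\big[\min\{\varepsilon_\infty,(K\varepsilon_{\mathcal F})^{1/\tau}\}+\Psi_\tau(n/K)\big].$$

*Proof.* Integrate (1), using the bound $1$ against $P_X-P'$ and the bound $2|\tilde\eta-\eta|$ against $P'$. ∎

One may take $P'$ to be the absolutely continuous part of $P_X$, or any truncation of it. The uncovered mass is charged in full, and the covered part is learned at the rate of Case 1.

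### 3.5 Case 3: Singular real data

When $P_X\perp Q_X$, Corollary 5 of ORG shows that synthetic risk alone gives no guarantee. Under Lipschitz conditions, the rates above can be carried over from any nearby absolutely continuous distribution.

**Corollary 8** (Lipschitz case). *Suppose $\eta$ is $L_\eta$-Lipschitz and every $f\in\mathcal F$ is $L_f$-Lipschitz. Put $L=L_\eta+L_f/4$. On the event of Theorem 2, for every $P_X$, every $s$, and every probability measure $P'$ with $K=K_s(P')<\infty$,*
$$\mathcal E_P(\eta_{\tilde\theta})\le2L\,W_1(P_X,P')+C\big[(K\varepsilon_{\mathcal F})^{1/\tau}+\Psi_\tau(n/K)\big],$$
*where $W_1$ is the Wasserstein distance.*

*Proof.* The function $|\eta_{\tilde\theta}-\eta|$ is $L$-Lipschitz, so its integrals against $P_X$ and $P'$ differ by at most $LW_1(P_X,P')$. Apply (1) and Theorem 2. ∎

The corresponding term in Theorem 12 of ORG is of order $\sqrt{W_1(P_X,Q_X)}$. Here the distance enters linearly, and $Q_X$ is only one admissible choice of $P'$.

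## 4 Examples

Throughout this section $\eta\in\mathcal G$, $K\ge2^t$ and $N=n/K\ge2$. Constants may depend on $t$ and on the entropy parameters.

### 4.1 Polynomial entropy

Let $e_j\asymp j^{-1/p}$ with $p>0$, which corresponds to entropy of order $a^{-p}$. Optimizing over $m$ gives
$$\psi_\tau(N)\asymp\begin{cases}N^{-1/(2+p)},&t<2+p,\\(\log N/N)^{1/t},&t=2+p,\\N^{-1/t},&t>2+p.\end{cases}$$
So whenever $s>1+1/(1+p)$, a set of $n$ synthetic samples achieves the classical rate for $n/K$ real ones. The density ratio may have infinite variance in this range.

The table compares the exponents of $1/n$ for fixed $K$, $p<2$ and $t>2$.

| Result | Exponent | $p=1,\ t=4$ |
|---|---|---|
| ORG, Theorem 3 | $1/(4t)$ | $1/16$ |
| Ceiling for empirical risk minimization (Proposition 6) | $2/(t(2+p))$ | $1/6$ |
| Amortila et al. (2024), applied to one tuned net | $1/(t+p)$ | $1/5$ |
| Theorem 2, optimal by Theorem 4 | $1/\max\{t,2+p\}$ | $1/4$ |

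A Hölder ball of smoothness $\beta$ on $[0,1]^d$ has $p=d/\beta$ (Kolmogorov & Tikhomirov, 1959). Disjoint bumps show that $\mathrm{fat}(a)\gtrsim a^{-p}$ for small $a$. Theorems 2 and 5 thus give its minimax rate up to constants whenever $t\ne2+p$.

### 4.2 Logistic regression

Let $f_\theta(x)=\langle\theta,x\rangle$, with $\theta$ and $x$ in the unit ball of $\mathbb R^d$, where $2\le d\le\sqrt N$. Then $\mathrm{fat}(a)\asymp\min\{d,a^{-2}\}$. By Theorem 5 the minimax rate is, up to logarithms,
$$\sqrt{d/N}\quad(t\le2),\qquad d^{2/t-1/2}N^{-1/t}\quad(2\le t\le4),\qquad N^{-1/t}\quad(t\ge4).$$
For sufficiently heavy tails, the dimension no longer affects the rate.

## 5 Discussion

Under a moment condition on the density ratio, the cost of synthetic training has two parts. The sample size is divided by the exponentiated Rényi divergence, and the convergence exponent is capped at $1/t$. In the well-specified case, any further polynomial loss can be removed by changing the training criterion, without using real data.

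The results have limits. Our estimators search over nets and are not computationally efficient. The lower bounds concern the worst pair of distributions with a given divergence, so a particular generator may do better. Theorem 5 leaves a logarithmic gap, and we do not claim that Corollaries 7 and 8 are optimal. We do not know whether a practical training objective can control all error scales at once.

## A Supplementary Proofs

### A.1 Proof of Theorem 1

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. Put $\xi_i=Y_i-\eta(X_i)$ and $v^{(b)}=v\,\mathbf 1\{|v|>b\}$.

**Lemma 9.** *Fix a measurable $v$ with $|v|\le1$, and $x\ge1$.*

*(a) With probability at least $1-e^{-x}$, for all $b\ge0$,*
$$\langle\xi,v^{(b)}\rangle_n\le\tfrac18\|v^{(b)}\|_n^2+x/n .$$

*(b) With probability at least $1-4e^{-x}$, for all $b\ge0$,*
$$\hat D_b(v)\le2D_b(v)+4\sqrt{x/n},\qquad D_b(v)\le2\hat D_b(v)+4\sqrt{x/n}.$$

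*Proof.* (a) Condition on the covariates and order them by decreasing $|v(X_i)|$. By Hoeffding's lemma, $\exp\sum_{i\le j}\big(\xi_iv(X_i)-v(X_i)^2/8\big)$ is a supermartingale in $j$. By Ville's inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. Each $b$ selects an initial segment of the ordering.

(b) The function $b\mapsto D_b^2=D_b(v)^2$ is continuous and nonincreasing, and it vanishes at $1$. For $j\ge0$, let $u_j=2^{j+3}x/n$ and $b_j=\min\{b\ge0:D_b^2\le u_j\}$. Consider the events
$$\hat D_{b_j}^2\le2u_j,\qquad\text{and}\qquad \hat D_{b_j}^2\ge u_j/2\ \text{ whenever }D_{b_j}^2=u_j .$$
By the multiplicative Chernoff bounds, they all hold except with probability $2\sum_je^{-2^jx}\le4e^{-x}$.

Given $b$, take the least $j$ with $D_b^2\le u_j$. Then $b\ge b_j$, so $\hat D_b^2\le2u_j\le\max\{4D_b^2,16x/n\}$. This is the first inequality. The second is immediate if $j=0$. If $j\ge1$, then $b<b_{j-1}$ and $D_{b_{j-1}}^2=u_{j-1}$, so $\hat D_b^2\ge u_{j-1}/2\ge D_b^2/4$. ∎

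Apply both parts to $v=g-h$ with $x=n(w(g)^2+w(h)^2)$, for all ordered pairs in $\mathcal D$. Apply (b) also to $v=g-\eta$ with $x=nw(g)^2$, for all $g\in\mathcal D$. The total failure probability is at most $9e^{-\ell_\delta}=\delta$. From now on we work on the event where all these inequalities hold.

*Step 1: one scale.* For $a>0$, define
$$T_a(g,h)=\frac1n\sum_i\mathbf 1\{|g-h|(X_i)>8a\}\big[(Y_i-g(X_i))^2-(Y_i-h(X_i))^2\big],$$
$$\Gamma_a(g)=3w(g)^2+\sup_{h\in\mathcal D}\{T_a(g,h)-3w(h)^2\}.$$
Let $\hat g_a$ minimize $\Gamma_a$. A minimizer exists because $|T_a|\le1$ and the sublevel sets of $w$ are finite.

With $u=(g-h)^{(8a)}$ we have
$$T_a(g,h)=\|u\|_n^2+2\langle u,h-\eta\rangle_n-2\langle u,\xi\rangle_n .$$
Since $a|u|\le u^2/8$,
$$|\langle u,h-\eta\rangle_n|\le\tfrac18\|u\|_n^2+\|u\|_n\hat D_a(h-\eta).$$
Lemma 9(a) and the inequality $2yz\le y^2/4+4z^2$ now give
$$T_a(g,h)\ge\tfrac14\hat D_{8a}(g-h)^2-4\hat D_a(h-\eta)^2-2w(g)^2-2w(h)^2.\tag{3}$$
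Fix $h\in\mathcal D$. As $T_a$ is antisymmetric, (3) implies $\Gamma_a(h)\le4\hat D_a(h-\eta)^2+5w(h)^2$. On the other hand,
$$\Gamma_a(h)\ge\Gamma_a(\hat g_a)\ge3w(\hat g_a)^2+T_a(\hat g_a,h)-3w(h)^2.$$
A second use of (3) yields
$$w(\hat g_a)^2+\tfrac14\hat D_{8a}(\hat g_a-h)^2\le8\hat D_a(h-\eta)^2+10w(h)^2 .$$
Pass to population quantities by Lemma 9(b), apply (2), and take the infimum over $h$. This gives
$$w(\hat g_a)+D_{9a}(\hat g_a-\eta)\lesssim R(a).\tag{4}$$

*Step 2: merging the scales.* Let $a_k=2^{-k}$ and $g_k=\hat g_{a_k}$ for $0\le k\le\bar k=\lceil\frac12\log_2n\rceil$. The numbers
$$\rho_k=\max_{i\le j\le k}\big\{\hat D_{18a_i}(g_i-g_j)+w(g_i)+w(g_j)\big\}$$
are observable, positive and nondecreasing. Since $R$ is nonincreasing, (2), (4) and Lemma 9(b) give
$$\rho_k\lesssim R(a_k),\qquad D_{18a_i}(g_i-g_j)\le4\rho_j\quad(i\le j).\tag{5}$$
Split $\{0,\dots,\bar k\}$ into the maximal blocks on which $\lceil\log_2\rho_k\rceil$ is constant. Let $k_1<\dots<k_M$ be their last elements. For $k$ in block $m$, summing a geometric series shows
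$$\sum_{l\le m}\rho_{k_l}\le4\rho_k.\tag{6}$$
Let $v_l=g_{k_{l+1}}-g_{k_l}$, and let $\bar v_l$ be $v_l$ clipped to $[-18a_{k_l},18a_{k_l}]$. Define
$$\bar\eta=g_{k_1}+\sum_{l<M}\bar v_l,$$
and let $\tilde\eta$ be $\bar\eta$ clipped to $[0,1]$. This last clipping does not increase the pointwise error.

*Step 3: the error at each scale.* For $k$ in block $m$,
$$\bar\eta-g_{k_m}=\sum_{m\le l<M}\bar v_l-\sum_{l<m}(v_l-\bar v_l).$$
The first sum is uniformly bounded by $36a_{k_m}\le36a_k$. In the second, $\|v_l-\bar v_l\|_{L^2(Q_X)}=D_{18a_{k_l}}(v_l)\le4\rho_{k_{l+1}}$ by (5). Hence (6) gives
$$D_{36a_k}(\bar\eta-g_{k_m})\le16\rho_k .$$
Also $D_{18a_k}(g_{k_m}-g_k)\le4\rho_{k_m}\le8\rho_k$. Combining these two bounds with (2), (4) and (5), we get
$$D_{63a_k}(\tilde\eta-\eta)\lesssim R(a_k).$$
For $a\in[a_{\bar k},1]$, choose $k$ with $a\le a_k<2a$ and use monotonicity. For $a<a_{\bar k}$, use $D_0\le63a_{\bar k}+D_{63a_{\bar k}}$ and $a_{\bar k}\le n^{-1/2}\le R(a)$. For $a>1$ the left side vanishes. ∎

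### A.2 Proof of Theorem 2

For $\tau>2$, let $\nu$ be the probability measure on $[0,1]$ with distribution function $z^{\tau-2}$. For $\tau=2$, let $\nu$ be the point mass at $0$.

**Lemma 10.** *Let $|u|\le1$, $c\ge0$ and $\kappa\ge1$. If $P'$ has mass at most one and $K=K_s(P')<\infty$, then*
$$\int|u|\,\mathrm dP'\le c+2\kappa\Big(K\int D_{c+\kappa z}(u)^2\,\nu(\mathrm dz)\Big)^{1/\tau}.$$

*Proof.* Put $y=(|u|-c)_+/\kappa\in[0,1]$ and $\zeta=\mathrm dP'/\mathrm dQ_X$. We claim that
$$\int y\,\mathrm dP'\le K^{1/\tau}\|y\|_{L^\tau(Q_X)}.\tag{7}$$
For $t\ge2$ this is Hölder's inequality. For $t<2$ it follows from Cauchy–Schwarz and $\|\zeta\|_2\le\|\zeta\|_1^{1-t/2}\|\zeta\|_s^{t/2}\le K^{1/2}$.

The beta integral gives
$$y^\tau=\frac{\tau(\tau-1)}2\int(y-z)_+^2\,\nu(\mathrm dz).$$
To conclude, use $\mathbb E_{Q_X}(y-z)_+^2\le D_{c+\kappa z}(u)^2$, $\ \tau(\tau-1)/2\le2^\tau$, and $|u|\le c+\kappa y$. ∎

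*Proof of (i).* Let $\mathcal D$ consist of the centers of all the covers, clipped to $[0,1]$. Give weight $\Delta=2j$ to the centers of the $j$-th cover. This is a dictionary, since $\sum_j2^{j-1}e^{-2j}<1$.

Put $H(a)=\#\{j:e_j>a\}$. When $H(a)$ is finite, the cover with index $H(a)+1$ has radius at most $a$. Thus, for $a,b\ge0$,
$$R(a+b)^2\lesssim\inf_\theta D_b(\eta_\theta-\eta)^2+\frac{H(a)+\ell_\delta}n.\tag{8}$$
For every $m\ge0$ we have $\int H(e_{m+1}+z)\,\nu(\mathrm dz)\le\sum_{j\le m}e_j^{\tau-2}$. Apply Theorem 1, and then Lemma 10 with $\kappa=126$ and $c=126(b+e_{m+1})$. Optimizing over $m$ gives
$$\int|\tilde\eta-\eta|\,\mathrm dP'\lesssim b+\big(K\inf_\theta D_b(\eta_\theta-\eta)^2\big)^{1/\tau}+\Psi_\tau(n/K).$$
For $b=0$ the infimum is at most $\varepsilon_{\mathcal F}$, by Pinsker's inequality. For $b>\varepsilon_\infty$ it is zero. Together with (1), this proves (i). The event used does not depend on $P'$ or $s$.

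*Proof of (ii).* Put $\lambda_k=\sqrt{(H(a_k)+\ell_\delta)/n}$ and $\beta_k=\sqrt{\varepsilon_{\mathcal F}}+\lambda_k$. By (4) and (8),
$$w(g_k)+D_{9a_k}(g_k-\eta)\lesssim\beta_k .$$
Every $\eta_\theta$ is uniformly within $a_k$ of some $h\in\mathcal D$ with $w(h)\lesssim\lambda_k$. Lemma 9(b) for $h-g_k$ therefore gives, for all $\theta$, $k$ and $b$,
$$\hat D_{b+2a_k}(\eta_\theta-g_k)\le2D_b(\eta_\theta-g_k)+C\beta_k,\tag{9}$$
and the same with $D$ and $\hat D$ exchanged.

Since $D_{9a_k}(\eta_{\theta^*}-g_k)\lesssim\beta_k$, there is a universal $C_1$ with $\hat D_{11a_k}(\eta_{\theta^*}-g_k)\le C_1\beta_k$ for all $k$. Let $\tilde\theta$ be a measurable minimizer of the continuous function
$$\theta\mapsto\max_{k\le\bar k}\big\{\hat D_{11a_k}(\eta_\theta-g_k)-C_1\lambda_k\big\}.$$
The minimum is at most $C_1\sqrt{\varepsilon_{\mathcal F}}$, so $\hat D_{11a_k}(\eta_{\tilde\theta}-g_k)\le C_1\beta_k$ for all $k$. The exchanged form of (9), followed by (2), gives $D_{22a_k}(\eta_{\tilde\theta}-\eta)\lesssim\beta_k$. As at the end of Appendix A.1, this extends to
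$$D_{126a}(\eta_{\tilde\theta}-\eta)^2\lesssim\varepsilon_{\mathcal F}+\frac{H(a)+\ell_\delta}{n}\qquad(a\ge0).$$
Now repeat the argument for (i) with $b=0$. ∎

### A.3 Proof of Corollary 3

Let $e_j^0=\inf\{a:\mathcal N(a)\le2^{j-1}\}$. Since $|\eta_\theta-\eta_{\theta'}|\le|\log\eta_\theta-\log\eta_{\theta'}|$, the numbers $e_j=\min\{1,3e_j^0\}$ form an entropy sequence with centers in $\mathcal G$.

We have $\#\{j:e_j^0>a\}\le3\log\mathcal N(a)$, which vanishes for $a>B$. Monotonicity of $\mathcal N$ gives $a\sqrt{\log\mathcal N(a)}\le\mathcal J$. Hence
$$S^2:=\sum_je_j^2\lesssim\int_0^Ba\log\mathcal N(a)\,\mathrm da\le\mathcal J^2 .$$
If $\tau\ge4$, letting $m\to\infty$ gives $\psi_\tau(N)\le(S^2/N)^{1/\tau}$. If $\tau<4$, take $m=\lfloor S\sqrt N\rfloor$ and use
$$e_{m+1}\le S/\sqrt{m+1},\qquad\sum_{j\le m}e_j^{\tau-2}\le S^{\tau-2}m^{2-\tau/2}.$$
This gives $\psi_\tau(N)\le2(S^2/N)^{1/4}$.

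Finally, $(S^2+\ell_\delta)/n\lesssim r_n(\delta)^2$, because $\gamma\le1/2$. If $K\ell_\delta>n$, the claim follows from $\mathcal E_P\le1$. Otherwise $(K\ell_\delta/n)^{1/\tau}\le(K\ell_\delta/n)^{1/\max\{4,t\}}$, and it follows from Theorem 2. ∎

### A.4 Proof of Theorem 4

**Lemma 11.** *Let $K\ge2^t$ and $N=n/K$. Let $x_0,\dots,x_m$ be distinct points and $\alpha_1,\dots,\alpha_m\in(0,1/4]$. For $\omega\in\{\pm1\}^m$, let $\eta_\omega$ satisfy $\eta_\omega(x_0)=1/2$ and $\eta_\omega(x_j)=1/2+\omega_j\alpha_j$. Suppose*
$$0\le\mu_j\le\frac1{N\alpha_j^2},\qquad\sum_j\mu_j\le1,\qquad A:=\Big(\sum_j\mu_j\alpha_j^t\Big)^{1/t}>0 .$$
*Then there is a pair with $K_s(P_X)\le K$ such that every learner, for some $\omega$, has $\mathcal E_P\ge A/512$ with probability at least $1/7$.*

*Proof.* Let $Q_X$ have mass $q_j=\mu_j/(64K)$ at $x_j$, and its remaining mass at $x_0$. Put $v_j=(\alpha_j/A)^{t-1}$. Then $\|v\|_{L^s(\mu)}=1$, and so $\sum_j\mu_jv_j\le1$. Set $p_j=\mu_jv_j/128$ and
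$$P_X=\Big(1-\sum_jp_j\Big)Q_X+\sum_jp_j\delta_{x_j}.$$
The density ratio has $L^s$ norm at most $1+\frac K2(64K)^{-1/s}\le1+\frac12K^{1/t}\le K^{1/t}$.

Two sign vectors that differ only in coordinate $j$ give sample distributions with KL divergence at most
$$nq_j\,\frac{4\alpha_j^2}{1/4-\alpha_j^2}\le\frac13 .$$
Their total variation distance is thus below $1/2$. For uniformly random $\omega$, any learner therefore disagrees with $y^*$ at $x_j$ with probability at least $1/4$.

Let $Z$ be the sum of $\alpha_jp_j$ over the points of disagreement. Then $0\le Z\le A/128$ and $\mathbb EZ\ge A/512$. It follows that $Z\ge A/1024$ with probability at least $1/7$, and the same holds for some fixed $\omega$. Finally, $\mathcal E_P\ge2Z$. ∎

For (i) and (ii), set $\eta_\omega=1/2$ away from $x_1,\dots,x_m$, and let $\mathcal F$ consist of the logits of these functions. Then $B\le\log3$. If $\alpha_j\le e_j$ for all $j$, then $(e_j)$ is an entropy sequence for $\mathcal F$. Indeed, as centers one can fix the first $j-1$ signs and use the value $1/2$ at all other points.

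*(i), case $t\ge2$.* Let $k\ge0$ be maximal with $\sum_{j\le k}1/(Ne_j^2)\le1$. Take $\alpha_j=e_j$ for $j\le k+1$. Put $\mu_j=1/(Ne_j^2)$ for $j\le k$ and $\mu_{k+1}=1-\sum_{j\le k}\mu_j$, omitting the last point if $e_{k+1}=0$. By maximality of $k$, these weights are admissible. We have $A\ge e_{k+1}$ and $A^t\ge N^{-1}\sum_{j\le k}e_j^{t-2}$. Hence $A\ge\psi_t(N)/2$.

*(i), case $t<2$.* Let $k$ be the largest index with $Ne_k^2\ge k$, or $0$ if there is none. Two configurations are admissible with uniform weights of total mass one: $k$ points of amplitude $\sqrt{k/N}$, and $k+1$ points of amplitude $e_{k+1}$. Choosing the one with the larger amplitude gives $A=\max\{\sqrt{k/N},e_{k+1}\}\ge\psi_2(N)/2$.

*(ii).* If $t\ge4$, take $m=1$, $\alpha_1=1/4$ and $\mu_1=1/N$. If $t<4$, take $m=\lceil\sqrt N\rceil$, $\alpha_j=N^{-1/4}/4$ and $\mu_j=1/m$. In both cases $A=\frac14N^{-1/\max\{4,t\}}$. The loss class has $2^m$ elements and diameter at most $8\alpha_1$, so $\mathcal J\le8\alpha_1\sqrt m\lesssim1$.

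*(iii).* Take $m\ge N$ points of equal weight and equal amplitude $\alpha$. If $t\ge2$, use $\alpha=1/4$ and total weight $K\varepsilon$. If $t<2$, use $\alpha=\sqrt{K\varepsilon}/4$ and total weight one. In both cases $A=\frac14(K\varepsilon)^{1/\tau}$. For $\mathcal F=\{0\}$ we have $\varepsilon_{\mathcal F}\le4\alpha^2\sum_jq_j\le\varepsilon$. ∎

### A.5 Proof of Theorem 5

*Lower bound.* Let $x_0,\dots,x_m$ be $a$-shattered by functions $f_\omega$, where $m\ge1$ and $a\le1$. The functions $(f_\omega-f_{-\omega})/2$ belong to $\mathcal F$ and shatter these points at level zero. The restriction of $\mathcal F$ to the points is therefore a compact convex set whose support function dominates $a\|\cdot\|_1$. So it contains $[-a,a]^{m+1}$.

Apply Lemma 11 with $\alpha_j=\sigma(a)-1/2\in[a/5,a/4]$ and $\mu_j=\min\{1/m,1/(Na^2)\}$. Taking the supremum over $m$ and $a$ gives $\mathfrak M_n\gtrsim\varphi_t(N)$.

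*Upper bound.* We use the covering theorem of Alon et al. (1997), in the following form, which follows from Anthony & Bartlett (1999, Theorem 12.8). Suppose a $[0,1]$-valued class has fat-shattering dimension $V$ at scale $a/4$, where $1/n\le a\le1$ and $n\ge2$. Then its restriction to any $n$ or fewer points has an $a$-cover in the maximum norm of log-cardinality at most $C(1+V)\log^2n$. Since $\sigma$ is increasing and $\frac14$-Lipschitz, for $\mathcal G$ this bound is at most
$$\Lambda(a):=C(1+\mathrm{fat}(a))\log^2n .$$

*Step 1: a dictionary.* Let $\mathcal G_0\subset\mathcal G$ correspond to a countable dense subset of $\Theta$. For each dyadic $a\in[1/n,1]$, choose a smallest $\mathcal D_a\subset\mathcal G_0$ that is a $3a$-cover of $\mathcal G$ on the first $n_1=\lfloor n/2\rfloor$ covariates. Then $\log|\mathcal D_a|\le\Lambda(a)$.

Fix $u\ge8/n_1$. Consider the event that some $g\in\mathcal G_0$ is within $3a$ of $\eta$ at these covariates, while $Q_X(|g-\eta|>5a)>u$. We bound its probability by the standard ghost-sample argument.

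Given the event, with probability at least $1/2$ an independent sample of size $n_1$ contains at least $n_1u/2$ points where $|g-\eta|>5a$. Take an $a$-cover of $\mathcal G$ on the pooled sample. One of its elements then deviates from $\eta$ by more than $4a$ at no original point and at $n_1u/2$ or more ghost points. Under independent random swaps of the paired points, each cover element has this property with probability at most $2^{-n_1u/2}$. The event therefore has probability at most $2e^{\Lambda(a)}2^{-n_1u/2}$.

Take $u=C'\Lambda(a)/n$ with $C'$ large, and sum over the at most $1+\log_2n$ scales. As $\eta\in\mathcal G$, with probability at least $15/16$ every $\mathcal D_a$ contains a $g$ with $D_{5a}(g-\eta)^2\lesssim\Lambda(a)/n$.

Give the elements of $\mathcal D_a$ the weight $\log|\mathcal D_a|+\log(1+\log_2n)$. Apply Theorem 1 to the remaining samples with $\delta=1/16$. Rounding $a$ up to a dyadic value, we obtain with probability at least $7/8$
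$$D_{1260a}(\tilde\eta-\eta)^2\lesssim\frac{(1+\mathrm{fat}(a))\log^2n}n\qquad(1/n\le a\le1).$$
For $a>1$ the left side is zero.

*Step 2: transfer.* Let $\epsilon=2\varphi_t(N)+N^{-1/\tau}$, so that $\epsilon\ge n^{-1/2}$. We may assume $\epsilon<1$. For $a\in[\epsilon,1]$, the minimum in the definition of $\varphi_t$ must be less than one. Hence
$$\frac{1+\mathrm{fat}(a)}N\le2\epsilon^\tau+\epsilon^ta^{2-t}.$$
Apply Lemma 10 with $\kappa=1260$ and $c=1260\epsilon$. If $t\le2$, only $a=\epsilon$ enters, and the right side above equals $3\epsilon^2$. If $t>2$, use
$$\int(\epsilon+z)^{2-t}\,\nu(\mathrm dz)\le1+(t-2)\log(1/\epsilon).$$
In both cases (1) gives $\mathcal E_P(\tilde\eta)\lesssim\epsilon+\epsilon\,(t\log^3n)^{1/\tau}\lesssim\epsilon(\log n)^{3/2}$. ∎

### A.6 Proof of Proposition 6

*(i).* Appendix A.1 of ORG shows that, with probability at least $1-\delta$,
$$\mathbb E_{Q_X}\mathrm{KL}(\mathrm{Bern}_{\eta}\|\mathrm{Bern}_{\eta_{\hat\theta_n}})\lesssim\varepsilon_{\mathcal F}+r_n(\delta).$$
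Put $y=|\eta_{\hat\theta_n}-\eta|\le1$. Pinsker's inequality gives $\mathbb E_{Q_X}y^\tau\le\mathbb E_{Q_X}y^2\lesssim\varepsilon_{\mathcal F}+r_n(\delta)$. Now apply (7) and (1).

*(ii). Step 1: the class.* Fix distinct points $x_0,x_1,\dots$ in $[0,1]$, and let $b_j=2^{-\lfloor\log_2j\rfloor/p}$. Let $\mathcal F$ consist of the functions that vanish at all other points and satisfy
$$|f(x_0)|\le1,\qquad|f(x_j)|\le\tfrac12(1-f(x_0))\,b_j\quad(j\ge1).$$
This class is convex and compact in the sup norm. Its entropy at radius $a$ is at most $\log\lceil1/a\rceil+\sum_j\log\lceil b_j/a\rceil=O(a^{-p})$. The same bound holds for $\mathcal L$, because the loss is 1-Lipschitz in the logit. Let the true logit be $1$ at $x_0$ and $0$ elsewhere.

*Step 2: the synthetic distribution.* Let $m$ be the least power of two with $a:=m^{-1/p}\le\frac14\sqrt{m/n}$. Up to constants depending on $p$,
$$m\asymp n^{p/(2+p)},\qquad q:=\frac a{200}\sqrt{m/n}\asymp n^{-2/(2+p)}.$$
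Let $Q_X$ put mass $q$ on $x_0$ and spread the rest uniformly over $x_m,\dots,x_{2m-1}$. At these points $b_j=a$.

Let $n_0$ be the number of samples at $x_0$, and put
$$S_j=\sum_i\mathbf 1\{X_i=x_j\}(Y_i-\tfrac12),\qquad W=\sum_{j=m}^{2m-1}|S_j| .$$
We have $\mathbb ES_j^2=n(1-q)/(4m)$, and $\mathbb ES_j^4\le4(\mathbb ES_j^2)^2$ for large $n$. Hölder's inequality gives $\mathbb E|S_j|\ge\frac12(\mathbb ES_j^2)^{1/2}$, so $\mathbb EW\ge\sqrt{nm}/6$. Changing one sample changes $W$ by at most one. Since $m$ and $nq$ tend to infinity, the McDiarmid and Chernoff inequalities show that, with probability tending to one,
$$W\ge\sqrt{nm}/8,\qquad n_0\le2nq .$$

*Step 3: the minimizer has the wrong sign at $x_0$.* The loss at logit $z$ equals $\log2+\log\cosh(z/2)-(Y-\frac12)z$, and $0\le\log\cosh(z/2)\le z^2/8$. Drop the constant $\log2$.

Any $f\in\mathcal F$ with $f(x_0)\ge0$ has total loss at least $-aW/2$ on the samples away from $x_0$. Compare it with the function that equals $-1$ at $x_0$ and $a\,\mathrm{sign}(S_j)$ at $x_j$, for $m\le j<2m$. On those same samples this function has total loss at most $-aW+na^2/8$. On the samples at $x_0$ it loses at most $2n_0$ more than $f$. Its advantage over $f$ is therefore at least
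$$\frac{aW}2-\frac{na^2}8-2n_0\ge a\sqrt{nm}\Big(\frac1{16}-\frac1{32}-\frac1{50}\Big)>0 .$$
Thus every empirical risk minimizer is negative at $x_0$.

*Step 4: the real distribution.* Take $P_X=(1-\lambda)Q_X+\lambda\delta_{x_0}$ with $\lambda=\min\{1,\frac12(Kq)^{1/t}\}$. The density ratio has $L^s$ norm at most $1+\lambda q^{-1/t}\le K^{1/t}$. The excess error is at least $(2\sigma(1)-1)\lambda$, which proves the claim. ∎
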